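# Coded Caching with User Cooperation on the Best Bounded-Degree Network: The Exact Small-Cache Limit of the Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** A server with $N$ files broadcasts to $K$ users, who cache $M$ files each and help one another in parallel half-duplex groups. Chen, Yin, You, Geng and Wu allow any set of users to form a group. We ask what is lost if each user can only ever talk to $\Delta$ fixed neighbors. We let users forward functions of what they hear, and we optimize over the neighbor graph and over all system sizes with $N/M\le K\le N$. For every $\Delta\ge3$, the optimal delay then tends to exactly $(\Delta+1)/(\Delta-2)$ as $M/N\to0$. The corresponding limit for the fully flexible network is $1$. On every graph of fixed maximum degree, the delay is $\Omega(N/M)$ without forwarding, and $\Omega(\log(N/M))$ if multicast messages are only routed and decoded one at a time. Our scheme needs a specially designed graph, MDS-coded placement and a very large number of users.

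**Index Terms:** Coded caching, cooperation, delay, bounded degree, network coding.

## I. Introduction

Coded caching, introduced by Maddah-Ali and Niesen [1], uses cached content to make one transmission useful to users who want different files. Ji, Caire and Molisch [2] carried the idea to device-to-device networks. For users on a planar grid, they found that the gains from coded multicasting and from spatial reuse do not accumulate. Multihop routing helps in planar networks, but the delay still grows roughly like $\sqrt{N/M}$ [3].

Chen, Yin, You, Geng and Wu [4] obtain a multicast gain and a parallel gain together; see also the extended version [5]. Their users cooperate over a *flexible* network in the sense of [6], which can regroup them arbitrarily at any time. With enough parallel groups, the delay stays bounded however small $M/N$ is. In exchange, every user has to be able to reach every other user.

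This paper asks how much of that flexibility is needed. Suppose that each user has only $\Delta$ possible partners. When caches are small, those partners together hold almost nothing of the requested file, and most of it lies about $\log_\Delta(N/M)$ hops away or farther. One would expect the delay to grow at least with this distance. On a suitable graph it stays bounded, and we find its exact limit. Our contributions are the following.

- For every $\Delta\ge3$ and every memory ratio $M/N>0$, we construct a very large $\Delta$-regular graph and a forwarding scheme with delay at most $(\Delta+1)/(\Delta-2)+\epsilon$. The server stays silent.
- For $N/M\le K\le N$, we prove a converse for all graphs of maximum degree $\Delta$. It allows coded placement, interaction and help from the server, and it matches the scheme as $M/N\to0$.
- In the same range and for fixed $\Delta$, we show that the delay diverges if users do not forward, or if they only route multicast messages that are decoded separately. It also diverges for all schemes when $\Delta\le2$.

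The closest technique is due to Braverman and He [7]. They let relays hold symbols of a locally decodable code, such as the Hadamard code, and so beat routing for multi-source multicast in undirected networks. Coding is now also known to beat routing for multiple unicast [8], by a factor logarithmic in the number of sessions in the worst case [9]. In these problems the sources and sinks are fixed. Here one graph and one placement must serve all demand vectors, and the exact constant requires that almost no capacity be wasted.

Besides the Hadamard idea of [7], we borrow three tools. The graph is built from the mod-2 homology cover of a graph of large girth, whose geometry was studied by Arzhantseva, Guentner and Špakula [10]. The placement adapts the midpoint argument of Alon, Moitra and Sudakov [11], which entered coded caching in [12]. Within a ring of users we apply the two-way relaying of Wu, Chou and Kung [13].

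Section II defines the model and Section III states the results. Section IV gives the scheme, and Section V concludes. The lower bounds are proved in the appendices.

## II. System Model and Problem Definition

A server holds independent files $W_1,\ldots,W_N$, each uniform on $\{0,1\}^F$. There are $K$ users, each with a cache of $MF$ bits. We write
$$\gamma\triangleq M/N\in(0,1).$$
The users are the vertices of a simple undirected *cooperation graph* $G$.

In the placement phase, user $k$ stores an arbitrary $MF$-bit function $Z_k$ of the library. In the delivery phase, the demand vector $\mathbf d=(d_1,\ldots,d_K)$ is announced to everyone. Time is divided into slots, with the following rules.

- In each slot the server broadcasts one bit, which all users hear.
- In the same slot, some users form disjoint groups. A group consists of a sender and some of its neighbors in $G$. The sender transmits one bit to the rest of its group. Thus a user hears at most one other user, and hears none while sending.
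- A transmitted bit may be any function of $\mathbf d$, the sender's cache and the bits it heard earlier. The grouping may depend on $\mathbf d$ and on the slot, but not on the file contents.

A delay $R$ is *achievable* if there are schemes with at most $RF$ slots whose probability of error, maximized over demands and users, tends to zero as $F\to\infty$. The optimal delay $R^*=R^*(G,N,M)$ is the infimum of the achievable delays.

The network of [4], with its cap on parallel senders set to $\lfloor K/2\rfloor$, corresponds to the complete graph. There a user's signal depends only on its cache and the demands. For comparison, we name two restricted classes, both of which contain the scheme of [4].

A scheme is *non-forwarding* if a user's transmissions depend only on $\mathbf d$, its cache and the server's signal.

In a *routing scheme*, each file is separately expanded into coded bits, which may simply be its own bits. Caches store some of these coded bits. Each message is an XOR with one term for each intended receiver, namely a coded bit of that receiver's requested file, and each intended receiver caches all the other terms. A message is formed by the server or by a user who caches all its terms, and relays repeat it unchanged. A user decodes from the coded bits of its file that it has cached or has been sent as an intended receiver.

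Our object is the delay of the best network with at most $\Delta$ neighbors per user:
$$
R_\Delta(\gamma)\triangleq\inf\bigl\{R^*(G,N,\gamma N):\ 1/\gamma\le K\le N,\ G\text{ has maximum degree at most }\Delta\bigr\}.
$$
The condition $K\le N$ is as in [4]. The condition $K\ge1/\gamma$ says that the caches together can hold the library. It excludes tiny systems that the server could serve quickly by itself.

## III. Main Results

**Theorem 1.** Let $\Delta\ge3$, $0<\gamma<1$ and $\epsilon>0$. There is an integer $K_0$ such that, for every multiple $K$ of $K_0$, some $\Delta$-regular graph $G$ on $K$ users satisfies
$$
R^*(G,N,\gamma N)\le\frac{\Delta+1}{\Delta-2}+\epsilon\qquad\text{for every }N. \tag{1}
$$
The scheme is linear, has zero error, and does not use the server during delivery.

*Proof.* The construction occupies Section IV. ∎

**Theorem 2.** Let $1/\gamma\le K\le N$.

1. On every graph, $R^*\ge(1-\sqrt\gamma)^2$.
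2. If $G$ has maximum degree at most $\Delta$, where $\Delta\ge3$, then
$$
R^*\ge\frac{\Delta+1}{\Delta-2}\,\bigl(1-8\Delta\sqrt\gamma\bigr). \tag{2}
$$
3. If $G$ has maximum degree at most $2$, then $R^*\ge\frac18\lfloor 1/(4\gamma)\rfloor$.

*Proof.* The three bounds are derived in Appendix A. ∎

Together, (1) and (2) answer our question.

**Corollary 1.** For every $\Delta\ge3$,
$$
\lim_{\gamma\to0}R_\Delta(\gamma)=\frac{\Delta+1}{\Delta-2}.
$$

To compare with the flexible network, let $t=K\gamma$ be a positive integer. Taking $\lfloor K/(t+1)\rfloor$ groups in [4, Theorem 1] gives a delay of at most $(1-\gamma)(t+1)/t$. With part 1 of Theorem 2, the best flexible network therefore has limit $1$. So Corollary 1 is also the exact factor lost by fixing the neighbors. It is $4$ for three neighbors, $2$ for five, and $1.1$ for thirty-two.

The limit is the product of two losses. The factor $(\Delta+1)/\Delta$ is due to half-duplex operation, since every $\Delta$ listeners need a sender. The factor $\Delta/(\Delta-2)$ arises because a connected set of users spends about two links per member on staying connected. These internal links bring no information into the set.

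The next theorem shows that the two restricted classes have no finite limit on any graphs of bounded degree.

**Theorem 3.** Let $1/\gamma\le K\le N$, and let $G$ have maximum degree at most $\Delta$, where $\Delta\ge3$. A delay $R$ achieved by non-forwarding schemes satisfies
$$
R\ge\frac12\left\lfloor\frac1{2(\Delta+1)\gamma}\right\rfloor. \tag{3}
$$
A delay $R$ achieved by routing schemes satisfies
$$
R\ge\frac15\left\lfloor\log_\Delta\frac1{4\gamma}\right\rfloor. \tag{4}
$$

*Proof.* Both bounds are established in Appendix B. ∎

## IV. Proof of Theorem 1

Two obstacles stand in the way of running the scheme of [4] on a sparse graph.

- The receivers of a multicast message cache each other's requested bits. With small caches they are therefore usually far apart, and carrying the message to each of them costs many hops.
- To meet (2), almost every broadcast must be used by all $\Delta$ neighbors of its sender.

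We arrange the users in rings. A ring circulates sums of many multicast messages. The sums in adjacent rings differ only in the messages intended for the two users who link them. Each of these users obtains its message by subtraction, so the message need not travel to it separately.

### A. Parameters and the graph

Choose an integer $w\ge6$ with
$$
\frac{\Delta+1}{\Delta-2}\cdot\frac{w+3}{w-3}\le\frac{\Delta+1}{\Delta-2}+\epsilon.
$$
Then choose $\eta>0$ and an integer $g\ge3$ such that
$$
\theta\triangleq\sum_{n\in\mathbb Z}e^{-\eta n^2}\ge6w,\qquad 6e^{-\eta g}<\gamma. \tag{5}
$$
For an integer $v$ to be fixed shortly, put
$$
\ell=wv(\Delta+1),\qquad q=v(\Delta+1)(\Delta-2).
$$
Note that $q$ is even.

Erdős and Sachs [14] proved that, for $r,g\ge3$, there is an $r$-regular graph of girth at least $g$ with at most $4\sum_{i=1}^{g-2}(r-1)^i$ vertices. Taking a component gives a connected $wq$-regular graph $\Gamma$ of girth at least $g$ with $\nu\le(wq)^g$ vertices. Let $E$ be its edge set and $m=|E|$. Since $\ell,\nu,m$ grow at most polynomially in $q$, we can fix $v$ so large that
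$$
q\ge40,\qquad 6w\nu e^{-q/10}\le1,\qquad 18w\ell\nu m^2\le2^q. \tag{6}
$$

*Positions.* Take a cycle with positions $1,\ldots,\ell$. Divide it into $w$ *arcs*, each made of $v$ blocks of $\Delta+1$ consecutive positions. A *chord* is a pair of distinct positions in one block whose difference is not $\pm1$ modulo $\Delta+1$. Every position lies in $\Delta-2$ chords, and every arc contains $q/2$ chords.

*Ports.* By Petersen's theorem [15], a $2r$-regular graph splits into $r$ spanning 2-regular subgraphs. Split $\Gamma$ in this way, assign one subgraph to each of the $wq/2$ chords, and orient its cycles. A *port* is a pair $\pi=(e,b)$, where $b$ is an endpoint of $e\in E$. If $e$ belongs to the chord $\{i,i'\}$ with $i<i'$, its tail port gets position $i$ and its head port gets position $i'$. Write $i(\pi)$ for the position of $\pi$.

At each vertex of $\Gamma$, each position has exactly $\Delta-2$ ports, which we number by $a(\pi)\in[\Delta-2]$. Let $E_j$ be the set of edges whose chord lies in arc $j$. Every vertex meets exactly $q$ edges of $E_j$.

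*Users.* Fix a vertex $b_0$ of $\Gamma$, and regard $x\in\{0,1\}^E$ as a set of edges. Let $X_b$ consist of those $x$ whose set of odd-degree vertices is $\{b_0\}\triangle\{b\}$. The sets $X_b$ are distinct cosets of the binary cycle space $\mathcal C=X_{b_0}$. Put $X=\bigcup_bX_b$, so that $|X|=\nu|\mathcal C|$.

The users are the pairs $(x,i)\in X\times[\ell]$. For each $x$, they are joined in a cycle in the order of their positions, and we call this cycle *ring $x$*. For every edge $e=bb'$ with ports $\pi=(e,b)$ and $\pi'=(e,b')$, and every $x\in X_b$, we add the *$e$-link*
$$
\bigl(x,i(\pi)\bigr)\sim\bigl(x\oplus e,\,i(\pi')\bigr).
$$
Here $x\oplus e\in X_{b'}$ is $x$ with coordinate $e$ flipped. This defines a $\Delta$-regular graph $G$ on $K_0=\ell|X|$ users. Multiples of $K_0$ are handled by disjoint copies.

Color user $(x,i)$ by $i$ modulo $\Delta+1$. A user and its neighbors carry each color exactly once. Hence all users of one color can send at once, each to all its neighbors, in disjoint groups. In a *frame* of $\Delta+1$ slots, every user can therefore broadcast one bit to all its neighbors.

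**Lemma 1.**

(a) Distinct $x,y\in X_b$ satisfy $\|x-y\|^2\ge g$ in the Euclidean norm.

(b) Let $\Gamma'$ be a connected subgraph of $\Gamma$ containing $b$ and $b'$. If $x\in X_b$ and $y\in X_{b'}$ agree outside $\Gamma'$, then ring $y$ can be reached from ring $x$ through at most $2m$ links, all belonging to edges of $\Gamma'$. In particular, $G$ has diameter at most $3m\ell$.

*Proof.* (a) The edges on which $x$ and $y$ differ form a nonempty subgraph with all degrees even. It contains a cycle, and so has at least $g$ edges.

(b) Take each edge of $\Gamma'$ once if $x$ and $y$ differ on it, and twice otherwise. The resulting multigraph is connected, and its set of odd-degree vertices is $\{b\}\triangle\{b'\}$. It has an Euler trail from $b$ to $b'$, and following the corresponding links turns $x$ into $y$. For $\Gamma'=\Gamma$, this gives a walk of at most $2m+(2m+1)(\ell-1)\le3m\ell$ steps between any two users. ∎

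### B. Placement phase

For real $\rho$, let $\mathcal B_\rho=\{z\in\mathbb Z^E:\|z\|^2\le\rho\}$. We need a ball that is nearly invariant under a short step, but loses almost all its points when $\rho$ is reduced by $g$.

**Lemma 2.** There is $\rho\ge0$ such that $\mathcal B=\mathcal B_\rho$ and $P=|\mathcal B|$ have the following properties.

(a) $|\mathcal B_{\rho-g}|\le3e^{-\eta g}P$.

(b) Adding $2$ to a given coordinate moves at most $P/w$ points of $\mathcal B$ out of $\mathcal B$. The same holds for subtracting $2$.

(c) Given $q$ coordinates and a sign for each, at most $3e^{-q/10}P$ points of $\mathcal B$ are nonzero with the given sign in fewer than $q/4$ of these coordinates.

*Proof.* Denote the three counts by $n_a(\rho)$, $n_b(\rho)$ and $n_c(\rho)$. By the symmetry of the ball, they do not depend on the chosen coordinates or signs.

Let $\zeta\in\mathbb Z^E$ have independent coordinates with $\Pr[\zeta_e=n]=e^{-\eta n^2}/\theta$. For a function $h$, put
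$$\langle h\rangle=\theta^{-m}\int_0^\infty h(\rho)\,\eta e^{-\eta\rho}\,d\rho.$$
For every $A\subseteq\mathbb Z^E$ we have $\langle|A\cap\mathcal B_\rho|\rangle=\Pr[\zeta\in A]$. Thus $\langle|\mathcal B_\rho|\rangle=1$, and a change of variable gives $\langle n_a\rangle=e^{-\eta g}$.

A lattice line in direction $e$ that meets the ball meets it in an interval containing a point with $z_e=0$. At most two points of this interval leave the ball. Hence $\langle n_b\rangle\le2\Pr[\zeta_e=0]=2/\theta$.

Finally, $\Pr[\zeta_e\ge1]=(1-1/\theta)/2\ge35/72$. Hoeffding's inequality gives $\langle n_c\rangle\le e^{-2(17/72)^2q}\le e^{-q/10}$.

It follows that, for some $\rho\ge0$,
$$
e^{\eta g}n_a(\rho)+\tfrac\theta2\,n_b(\rho)+e^{q/10}n_c(\rho)\le3|\mathcal B_\rho|.
$$
Since $\theta\ge6w$, all three claims hold for this $\rho$. ∎

We first treat files that consist of
$$Q=(w-3)(\Delta-2)P$$
packets of $\beta$ bits. Here $\beta\ge2\ell(w+2)$ is large enough for the following code to exist. A Reed–Solomon code over $\mathbb F_{2^\beta}$ expands file $n$ into coded packets
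$$
W_n[f,j,a],\qquad f\in X+\mathcal B,\quad j\in[w],\quad a\in[\Delta-2],
$$
any $Q$ of which determine the file. The sum $X+\mathcal B$ is taken in $\mathbb Z^E$.

Every user of ring $x$ caches $W_n[f,j,a]$ for all $n,j,a$ and all $f\in x+\mathcal B_{\rho-g}$. By Lemma 2(a) and (5), the cached fraction is
$$
\frac{w(\Delta-2)|\mathcal B_{\rho-g}|}{Q}\le\frac{3w}{w-3}\,e^{-\eta g}<\gamma. \tag{7}
$$

### C. Sessions and multicast messages

Delivery consists of *sessions* $(j,\omega)$, with $j\in[w]$ and $\omega\in\mathbb Z^E$. Ring $x$ is *active* in a session if $\omega-2x\in\mathcal B$. For each $j$, every ring is active for exactly $P$ values of $\omega$. Sessions with no active ring are omitted.

The users of an active ring $x$ will try to obtain packets with index $f=\omega-x$, which lies in $x+\mathcal B$. If $x\ne y$ are active and lie in the same $X_b$, the parallelogram law and Lemma 1(a) give
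$$
\|(\omega-x)-y\|^2=\tfrac12\|\omega-2x\|^2+\tfrac12\|\omega-2y\|^2-\|x-y\|^2\le\rho-g. \tag{8}
$$
So the users of ring $y$ have cached all packets with index $\omega-x$.

For each port $\pi=(e,b)$ with $e\notin E_j$, define the multicast message
$$
S_\pi=\bigoplus_{x\in X_b\text{ active}}W_{d_{(x,i(\pi))}}\bigl[\omega-x,\,j,\,a(\pi)\bigr]. \tag{9}
$$
If $X_b$ has fewer than two active rings, set $S_\pi=0$ instead. By (8), each user appearing in (9) can cancel all terms except its own.

The edges of $E_j$ carry no multicast message in this session. Their links will spread common data between rings. A *cluster* is a connected component of the active rings under the $e$-links with $e\in E_j$. It is *large* if it contains at least $2^q$ rings. An active ring $x\in X_b$ is *good* if its cluster contains at least $2^q$ rings of $X_b$.

**Lemma 3.** For fixed $x$ and $j$, there are at most $P/(2w)$ values of $\omega$ for which ring $x$ is active but not good.

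*Proof.* Put $z=\omega-2x$, which ranges over $\mathcal B$. Call $e\in E_j$ *downhill* if $(1-2x_e)z_e\ge1$. Flipping $x_e$ replaces $z_e$ by $z_e-2(1-2x_e)$, and for a downhill edge this does not increase $|z_e|$. Hence every ring that differs from $x$ only on downhill edges is active.

Apply Lemma 2(c) to the $q$ edges of $E_j$ at each vertex of $\Gamma$. Apart from at most $3\nu e^{-q/10}P\le P/(2w)$ values of $z$, every vertex meets at least $q/4$ downhill edges.

For such a $z$, let $\Gamma'$ be the component of the downhill graph that contains $b$, where $x\in X_b$. It has $\nu'>q/4$ vertices and at least $q\nu'/8$ edges. Its cycle space therefore has dimension at least $\nu'(q/8-1)\ge q$, because $q\ge40$. For each $c$ in this space, Lemma 1(b) joins $x$ to $x\oplus c\in X_b$ by links of $\Gamma'$. All rings on the way are active, so $x$ is good. ∎

### D. Delivery phase

Fix a session $(j,\omega)$ that has a large cluster. The other sessions are skipped. In the formulas below, the positions are renumbered cyclically so that arc $j$ comes last. The positions outside it are then $1,\ldots,\ell'$, where $\ell'=\ell-\ell/w$.

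Regard each packet as a polynomial over $\mathbb F_2$, of degree less than $\beta$, in a shift variable $D$. For every ring $x$, define
$$
U_x=\sum_\pi D^{-i(\pi)}S_\pi,\qquad V_x=\sum_\pi D^{i(\pi)}S_\pi, \tag{10}
$$
where $\pi$ runs over both ports of every edge $e\notin E_j$ with $x_e=1$. The pair $(U_x,V_x)$ does not depend on the coordinates in $E_j$, so it is constant on each cluster. Also put
$$
Y_{x,i}=D^iU_x+D^{-i}V_x,\qquad 0\le i\le\ell'+1. \tag{11}
$$
All these Laurent polynomials have exponents in $[-\ell,\beta+\ell)$. Each fits in a *word* of $\beta+2\ell$ bits. The session has three steps.

*Step 1: seeding.* An arbitrary user acts as coordinator. For each port to which (9) applies, pick two active rings $x',x''\in X_b$. By (8), a user of $x'$ can form the XOR of all terms except that of $x'$, and a user of $x''$ has the remaining term. Both results are sent to the coordinator along shortest paths. The coordinator now knows every $S_\pi$. For each large cluster, it sends the pair (10) along a shortest path to one user of that cluster in arc $j$.

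*Step 2: spreading between rings.* The users of a cluster who lie in arc $j$ induce a connected subgraph of $G$. In each large cluster, each of them broadcasts $U_x$ and $V_x$ once, after learning them. Afterwards the users at positions $1$ and $\ell'$ also know this pair, because they are adjacent to the arc.

*Step 3: relaying within rings.* In every ring $x$ of a large cluster, the user at each position $i\le\ell'$ broadcasts $Y_{x,i}$. This can be done causally. From (11),
$$Y_{x,i-1}+Y_{x,i+1}=(D+D^{-1})Y_{x,i}.$$
Writing $Y[\tau]$ for the coefficient of $D^\tau$, we get
$$
Y_{x,i}[\tau+1]=Y_{x,i-1}[\tau]+Y_{x,i+1}[\tau]+Y_{x,i}[\tau-1].
$$
All coefficients with $\tau<-\ell$ vanish. The users send their coefficients in increasing order of $\tau$, each computed from bits already sent or heard. The two end users compute $Y_{x,0}$ and $Y_{x,\ell'+1}$ from what they heard in Step 2.

### E. Decoding

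Consider user $(x,i)$ with $x\in X_b$, and a session in which $i$ lies outside arc $j$. Let $\pi=(e,b)$ be one of the user's ports. Let $\pi'$ be the other port of $e$, and put $i'=i(\pi')$ and $y=x\oplus e$. A chord stays within one block, so $i'\ne i$ also lies outside arc $j$.

Suppose that $x$ and $y$ are both good. The user knows $Y_{x,i}$ and $Y_{x,i+1}$. The determinant of these two equations in $U_x,V_x$ is $D+D^{-1}\ne0$, so they determine $U_x$ and $V_x$, and hence $Y_{x,i'}$. The user also hears $Y_{y,i'}$ over its $e$-link. By (10),
$$
\begin{aligned}
Y_{y,i'}+Y_{x,i'}
&=D^{i'}\bigl(D^{-i}S_\pi+D^{-i'}S_{\pi'}\bigr)+D^{-i'}\bigl(D^{i}S_\pi+D^{i'}S_{\pi'}\bigr)\\
&=\bigl(D^{i'-i}+D^{i-i'}\bigr)S_\pi.
\end{aligned} \tag{12}
$$
The factor is nonzero, so the user obtains $S_\pi$. Since $x$ is good, $X_b$ has at least two active rings and (9) applies. The user cancels the cached terms and recovers $W_{d_{(x,i)}}[\omega-x,j,a(\pi)]$.

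For fixed $j$ and $\pi$, Lemma 2(b) shows that $x$ and $y$ are both active for at least $(1-1/w)P$ values of $\omega$. By Lemma 3, both are good for at least $(1-2/w)P$ values. There are $w-1$ admissible values of $j$ and $\Delta-2$ ports, and different choices give different coded packets. The user therefore collects at least
$$
(w-1)(1-2/w)(\Delta-2)P\ge Q
$$
coded packets of its file, and decodes it.

### F. Transmission delay

In Steps 2 and 3, a user sends at most $2P$ words for the value of $j$ whose arc contains it, and at most $P$ words for each other value. This makes at most $(w+1)P$ words.

For Step 1 we count over the whole network. A session with $k\ge1$ large clusters moves at most $4m+2k\le6mk$ words, each over at most $3m\ell$ hops. There are $wP|X|$ pairs consisting of a session and an active ring. So all sessions together have at most $wP|X|2^{-q}$ large clusters. By (6), Step 1 costs at most
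$$
18w\ell m^2P|X|2^{-q}\le P|X|/\nu=P|\mathcal C| \tag{13}
$$
word transmissions in total.

This load may be uneven, so we symmetrize. For $c\in\mathcal C$, the map $(x,i)\mapsto(x\oplus c,i)$ is an automorphism of $G$. Take files of $F_0=|\mathcal C|Q\beta$ bits, and split each into parts indexed by $\mathcal C$. On part $c$, run the whole scheme with user $(x,i)$ in the role of $(x\oplus c,i)$. The cached fraction is still given by (7). Each user plays $|\mathcal C|$ distinct roles, so its entire load from Step 1 is at most the total (13). Altogether, each user broadcasts at most
$$
|\mathcal C|(w+2)P(\beta+2\ell)\le T\triangleq|\mathcal C|(w+3)P\beta
$$
bits.

It remains to schedule these bits. The protocol is a finite causal sequence of one-bit broadcasts, say $J$ of them. For files of $hF_0$ bits, run $h$ copies in a pipeline: in period $\tau$, copy $k$ performs its broadcast number $\tau-k+1$, if there is one. In any period, each user has at most $T$ bits to send, all computable from earlier periods. A period therefore fits in $T$ frames, and there are fewer than $h+J$ periods. As $h\to\infty$, the resulting bound on the delay tends to
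$$
\frac{(\Delta+1)T}{F_0}=\frac{\Delta+1}{\Delta-2}\cdot\frac{w+3}{w-3}.
$$
Other large file sizes are handled by padding, which the strict inequality (7) permits. By the choice of $w$, this proves Theorem 1. ∎

For fixed $\Delta$ and $\epsilon$, conditions (5) and (6) can be met with $g=O(\log(1/\gamma))$ and $q=O(g\log g)$. Since $K_0\le\ell2^m$, the construction gives $\log\log K_0=O(\log(1/\gamma)\log\log(1/\gamma))$ as $\gamma\to0$.

**Example 1.** Let $\Delta=3$. A block has four positions, with chords $\{1,3\}$ and $\{2,4\}$. Take a session in which this block lies outside arc $j$ and the linked rings $x$ and $y$ are good. In Step 3, the four slots of each frame look as follows to user $(x,2)$.

| Slot | Action of user $(x,2)$ |
|---|---|
| 1 | hears a bit of $Y_{x,1}$ |
| 2 | sends a bit of $Y_{x,2}$ |
| 3 | hears a bit of $Y_{x,3}$ |
| 4 | hears a bit of $Y_{y,4}$ from the linked ring |

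The streams of its own ring let the user compute $Y_{x,4}$. Adding $Y_{y,4}$ leaves $(D^2+D^{-2})S_\pi$, and the cache removes the unwanted terms of $S_\pi$. The user gains about one requested bit every four slots, in agreement with the limit $4$.

## V. Conclusions

For small caches, coded forwarding can replace most of the flexibility assumed in [4]. When the graph and the system size are optimized, $\Delta\ge3$ fixed neighbors per user give a delay that tends to $(\Delta+1)/(\Delta-2)$ as $M/N\to0$. The delay of non-forwarding schemes and of routing schemes diverges in the same limit.

Our construction is far too large to implement, and Theorem 1 says nothing about a graph that is given in advance. We do not know whether the limit can be reached with a number of users polynomial in $N/M$, with uncoded placement, or on a random regular graph.

## Appendix A: Converse Proof

Fix a scheme with at most $RF$ slots. Draw $\mathbf d$ uniformly among the vectors with distinct entries, which exist since $K\le N$. Expectations below are over $\mathbf d$.

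We first record a standard averaging fact. For a fixed function $Z$ of the library and a set $A$ of $s$ users,
$$
\mathbb E\,I\bigl((W_{d_k})_{k\in A};Z\bigr)\le\frac sN\,H(Z). \tag{14}
$$
To see this, put the files in a uniformly random order. Let $u_n$ be the expected mutual information between the $n$th file and the pair formed by $Z$ and the preceding files. By symmetry, $u_n$ is nondecreasing in $n$. By independence of the files, the left side of (14) equals $u_1+\cdots+u_s$, while $u_1+\cdots+u_N\le H(Z)$.

Let $\lambda(A)F$ be the expected number of bits that users in $A$ receive from users outside $A$. By induction over the slots, everything known inside $A$ is determined by these received bits, the server's bits and the $s$ caches of $A$. Fano's inequality and (14) give
$$
s(1-s\gamma)\le R+\lambda(A)+o(1), \tag{15}
$$
where $o(1)$ vanishes as $F\to\infty$.

*Part 1.* Each user hears at most one other user per slot, so $\lambda(A)\le sR$. Take $s=\lfloor\gamma^{-1/2}\rfloor\le K$. Then
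$$R\ge\frac s{s+1}(1-s\gamma)\ge(1-\sqrt\gamma)^2.$$

*Parts 2 and 3.* Let the maximum degree be at most $\Delta$, with $\Delta\ge2$. For an edge $e$ of $G$, let $\lambda_eF$ be the expected number of slots in which one endpoint listens to the other. Call $\lambda_e$ the weight of $e$. A group has at most $\Delta+1$ members, and one of them is sending. Therefore
$$
\lambda_e\le R,\qquad \sum_e\lambda_e\le\frac\Delta{\Delta+1}KR. \tag{16}
$$
We now partition the users into small sets so that nearly a fraction $2/\Delta$ of this weight stays inside the sets.

The bipartite incidence graph between the vertices and the edges of $G$ has maximum degree at most $\Delta$. By König's edge-coloring theorem [15], it splits into $\Delta$ matchings. Each edge of $G$ is covered by exactly two of them. Hence one matching covers a set $L$ of edges that carries at least a fraction $2/\Delta$ of the total weight. By (16),
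$$
\sum_{e\notin L}\lambda_e\le\kappa KR,\qquad \kappa\triangleq\frac{\Delta-2}{\Delta+1}. \tag{17}
$$
The matching assigns distinct endpoints to the edges of $L$. So each component of the spanning subgraph with edge set $L$ has no more edges than vertices, and contains at most one cycle.

Fix an integer $\sigma$ with $1\le\sigma\le K$. In every component with more than $\Delta\sigma$ vertices, delete one edge of the cycle if there is one, and root the resulting tree. While the tree has more than $\Delta\sigma$ vertices, take a lowest vertex whose subtree has at least $\sigma$ vertices. This subtree has at most $1+\Delta(\sigma-1)\le\Delta\sigma$ vertices, so it is not the whole tree, and we detach it by deleting one edge. At most $2K/\sigma$ edges are deleted in all.

Next, merge the components with fewer than $\sigma$ vertices into sets of size between $\sigma$ and $2\sigma$, leaving at most one smaller set. We obtain a partition into at most $K/\sigma+1\le2K/\sigma$ sets, each of size at most $\Delta\sigma$. It does not depend on $\mathbf d$. By (16) and (17), the edges between different sets have total weight at most $\kappa KR+2KR/\sigma$.

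Sum (15) over the sets, divide by $K$ and let $F\to\infty$. This gives
$$
1-\Delta\sigma\gamma\le\Bigl(\kappa+\frac4\sigma\Bigr)R. \tag{18}
$$

For $\Delta\ge3$, take $\sigma=\lceil\gamma^{-1/2}\rceil$, which is at most both $K$ and $2\gamma^{-1/2}$. Since $\kappa\ge1/4$,
$$
\kappa R\ge\frac{1-2\Delta\sqrt\gamma}{1+16\sqrt\gamma}\ge1-(2\Delta+16)\sqrt\gamma\ge1-8\Delta\sqrt\gamma.
$$
This is (2).

For $\Delta=2$ we have $\kappa=0$. Take $\sigma=\lfloor1/(4\gamma)\rfloor$, which we may assume is positive. Then (18) gives $R\ge\sigma/8$. ∎

## Appendix B: Proof of Theorem 3

*Non-forwarding schemes.* Everything that a set of $s$ users knows is determined by the server's signal and by at most $s(\Delta+1)$ caches, namely their own and those of their neighbors. Applying (14) to these caches, together with Fano's inequality, gives
$$
R\ge s\bigl(1-s(\Delta+1)\gamma\bigr).
$$
The choice $s=\lfloor1/(2(\Delta+1)\gamma)\rfloor\le K$ proves (3).

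*Routing schemes.* Let $h=\lfloor\log_\Delta(1/(4\gamma))\rfloor$. We may assume $h\ge1$. Once the error probability is below $1/2$, every user must cache or be sent at least $F$ coded bits of its requested file.

Call a coded bit *remote* for user $k$ if it is cached by at most $4K\gamma$ users, none of them within distance $h-1$ of $k$. Fewer than $\Delta^h$ users lie within that distance, and they cache at most $\Delta^hMF\le NF/4$ coded bits. Also, at most $NF/4$ coded bits are cached by more than $4K\gamma$ users. So at most $NF/2$ coded bits in the whole library are not remote for $k$. Averaging over the demands, we find a demand vector under which remote bits are delivered at least $KF/2$ times in total.

A server message that delivers a remote bit has at most $4K\gamma+1\le5K\gamma$ intended receivers, because all the other intended receivers cache that bit. The server thus accounts for at most $5K\gamma RF$ of these deliveries.

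Now take a message formed by a user that delivers remote bits to $n\ge1$ receivers. The bit of each such receiver is cached by the originator and by the other $n-1$ receivers. These $n+1$ users are therefore at pairwise distance at least $h$. The receptions of the message contain a tree that joins them. A tour around this tree uses each edge twice and has length at least $(n+1)h$. So the message costs at least $nh/2$ receptions.

At most $KRF$ receptions from users take place in total. Combining the two counts,
$$
\frac{KF}2\le5K\gamma RF+\frac{2KRF}{h}.
$$
Since $10\gamma\le\frac52\,3^{-h}\le1/h$, it follows that $R\ge h/5$. This proves (4). ∎
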